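# On Pearl's Hierarchy for Continuous Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The Causal Hierarchy Theorem (CHT) says that experiments almost never determine counterfactuals. The theorem and its topological counterpart are both restricted to discrete variables. We remove this restriction. For discrete, continuous, or mixed variables with continuous mechanisms, the hierarchy collapses at no model of full support. Collapse is therefore meager, and it has measure zero under every Dirichlet measure with a fully supported base. The original CHT is the case of finite ranges. For continuous variables the ambiguity is maximal: every coupling of finitely many experiments on the first variable, at values that are not atoms of that variable, is approximated in total variation by a continuous model with exactly the same observational and experimental distributions.

We then determine how much regularity the theorem tolerates. Under a fixed modulus of continuity, it holds if and only if some variable is discrete or the last variable is one-dimensional. For smooth mechanisms, it holds if and only if some variable is discrete. In all remaining cases it reverses, and experiments determine every counterfactual in a comeager set of models.

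## 1 Introduction

A structural causal model (SCM) answers questions about observations, interventions, and counterfactuals. These form the three layers of the Pearl Causal Hierarchy (PCH). Bareinboim et al. [2021] proved that, when all variables have finite ranges, the models in which a lower layer determines a higher one have Lebesgue measure zero. Their theorem is the usual justification for the claim that counterfactual conclusions need counterfactual assumptions. That claim is routinely applied to doses, prices, and images, none of which the theorem covers.

Later versions are also discrete. Ibeling and Icard [2021] showed that collapse is meager in the weak topology, allowing infinitely many variables. Xia et al. [2021] transferred the CHT to neural models, and Emadi [2026] measured the gaps between layers in bits for binary models. Work on continuous variables has treated particular families. Monotone mechanisms can identify counterfactuals [Nasr-Esfahany and Kıcıman 2023, Chen and Du 2025], while measure-preserving changes of multidimensional noise can defeat identification [Nasr-Esfahany and Kıcıman 2023, Braun et al. 2026]. For Markovian models, de Lara [2025] describes the counterfactual layer through stochastic processes with prescribed marginals. These results do not say what happens at a typical point of the space of all continuous SCMs.

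The discrete proof does not carry over. It exchanges potential responses between two units, and such an exchange generally makes a continuous mechanism discontinuous. In fact, we will see that when all variables are continuous and the last is a vector, the collapsing models are dense. The theorem survives nevertheless, through a construction that reroutes each unit along the responses of infinitely many others.

**Theorem 1 (CHT for general ranges, informal version).** At a typical model, Layers 2 and 3 behave as in Table 1.

**Table 1.** Typical behavior of Layers 2 and 3

| Variables | Continuous mechanisms | Fixed modulus (e.g., Lipschitz) | $C^k$, $2\le k\le\infty$ |
|---|---|---|---|
| At least one discrete | separate | separate | separate |
| All continuous, last one scalar | separate | separate | collapse |
| All continuous, last one a vector | separate | collapse | collapse |

### 1.1 Roadmap of the Paper

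Section 2 defines the spaces of models and states Theorem 1 formally. Section 3 proves the separations, including the maximal ambiguity result (Theorem 2). Section 4 proves the collapses (Theorem 3) and gives explicit priors under which collapse has probability one (Theorem 4). Section 5 concludes.

### 1.2 Notation

The endogenous variables are $V_1,\dots,V_n$, with $n\ge2$. The range $D_i$ of $V_i$ is either a finite set with at least two elements ($V_i$ is *discrete*) or a cube $[0,1]^{d_i}$ with $d_i\ge1$ ($V_i$ is *continuous*). We write $D_{<i}=\prod_{j<i}D_j$ and $D_{-i}=\prod_{j\ne i}D_j$, and index tuples of values in the same way.

An intervention $z$ assigns values to a subset of the variables, and $\varnothing$ is the empty intervention. Measures are Borel, and spaces of measures carry the weak topology. A measure has *full support* if it charges every nonempty open set. Total variation distance is $\sup_A|P(A)-Q(A)|$.

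## 2 Structural Causal Models over General Ranges

Fixing the exogenous variables of an SCM leaves one function for each endogenous variable. Following Balke and Pearl [1994], we work with the law of these functions.

**Definition 1 (Response types and models).** A *response type* is a tuple $r=(r_1,\dots,r_n)$ of continuous maps $r_i:D_{-i}\to D_i$ that is *recursive*: in some order of the variables, each $r_i$ depends only on the predecessors of $V_i$. A *model* is a probability measure on the response types that are recursive in one common order. We write $S_z(r)$ for the values of all variables when $r$ is solved under the intervention $z$. ■

Arbitrary confounding is allowed. With the uniform topology, the response types form a Polish space. The solution $S_z(r)$ is continuous in $r$ and in the values assigned by $z$.

Two models satisfy $\mu\sim_1\mu'$ if they give $S_\varnothing$ the same law. They satisfy $\mu\sim_2\mu'$ if they give every $S_z$ the same law, and $\mu\sim_3\mu'$ if they give every finite tuple $(S_{z_1},\dots,S_{z_J})$ the same law. The value $r_i(v_{-i})$ is a component of $S_{v_{-i}}(r)$, and evaluations generate the Borel sets. Hence $\mu\sim_3\mu'$ if and only if $\mu=\mu'$, and our models are exactly the $\mathcal L_3$-equivalence classes of SCMs.

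**Definition 2 (Mechanism classes).** The class $\mathcal C$ is one of the following.

- $C^0$: all continuous mechanisms.
- $\mathrm{Lip}_\omega$: mechanisms with $\|r_i(v)-r_i(v')\|_\infty\le\omega(\|v-v'\|_1)$. Here $\omega$ is a fixed continuous, concave, strictly increasing function with $\omega(0)=0$.
- $C^k$, for $2\le k\le\infty$: mechanisms with $k$ continuous derivatives.

The last two conditions apply to the mechanisms of continuous variables, separately for each value of the discrete arguments.

Let $\mathcal R(\mathcal C)$ be the set of types in $\mathcal C$ that are recursive in the order $V_1<\dots<V_n$. It carries the uniform topology in the first two cases and the $C^k$ topology in the third. Let $\Omega(\mathcal C)$ be the Polish space of probability measures on $\mathcal R(\mathcal C)$. ■

Fixing the order loses nothing, since there are finitely many orders. By concavity, $\mathrm{Lip}_\omega$ contains every map with a sufficiently small Lipschitz constant.

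**Definition 3 (Collapse).** Layer $j$ *collapses* to Layer $i<j$ at $\mu\in\Omega(\mathcal C)$ if $\mu'\sim_i\mu$ implies $\mu'\sim_j\mu$ for every model $\mu'$ with mechanisms in $\mathcal C$, in any order. ■

Lebesgue measure on a simplex has a standard extension to infinite sample spaces [Ferguson 1973, Sethuraman 1994].

**Definition 4 (Dirichlet measure).** For $\alpha>0$ and a *base* $H\in\Omega(\mathcal C)$, let $\mathrm{Dir}(\alpha,H)$ be the law of the random model

$$\mu=\sum_{a\ge1}w_a\delta_{r^a},\qquad w_a=\beta_a\prod_{b<a}(1-\beta_b),\tag{1}$$

where the $r^a\sim H$ and the $\beta_a\sim\mathrm{Beta}(1,\alpha)$ are all independent. ■

If all ranges are finite, $H$ is uniform, and $\alpha=|\mathcal R(\mathcal C)|$, this is normalized Lebesgue measure on the simplex $\Omega(\mathcal C)$.

**Example 1.** Let $X$ be a dose and $Y$ a response, both in $[0,1]$. Everyone naturally takes dose $0$. Half the population has $Y_x=x$, and the other half has $Y_x=1-x$.

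Replacing these curves by $\min(x,1-x)$ and $\max(x,1-x)$ changes no experiment, but it moves $P(Y_1>Y_0)$ from $1/2$ to $0$. The new curves are Lipschitz and not smooth. Now add a second outcome coordinate, equal to $0$ in one half of the population and $1$ in the other. The curves no longer meet, and the exchange cannot even be made continuously. ■

Call the setting *flexible* if some variable is discrete, or $\mathcal C=C^0$, or $\mathcal C=\mathrm{Lip}_\omega$ and $d_n=1$.

**Theorem 1 (CHT for general ranges, formal version).**

(a) Layer 2 collapses to Layer 1 at no model.

(b) In a flexible setting, Layer 3 collapses to Layer 2 at no model of full support. Consequently, the set of models at which any collapse occurs is meager, and it is null for every $\mathrm{Dir}(\alpha,H)$ whose base has full support.

(c) In every other setting, Layer 3 collapses to Layer 2 on a comeager subset of $\Omega(\mathcal C)$. Moreover, for each $\alpha$ there is a comeager set of fully supported bases $H$ for which collapse holds $\mathrm{Dir}(\alpha,H)$-almost surely. ■

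For finite ranges, part (b) gives the theorem of Bareinboim et al. [2021] and the meagerness theorem of Ibeling and Icard [2021] for finitely many variables.

The second sentence of (b) follows from the first. For a nonempty open set $O$, the set $\{\mu:\mu(O)>0\}$ is open and dense. Intersecting over a countable basis shows that the models of full support are comeager. If $H$ has full support, the atoms in (1) are almost surely dense, so the random model has full support as well.

## 3 Separation of the Layers—A Probabilistic Perspective

### 3.1 Observations and Interventions

Part (a) uses the common-cause construction of Suppes and Zanotti [1981], as in the finite case.

*Proof of Theorem 1(a).* Let $X$ be a discrete variable if there is one, and any variable otherwise. Let $Y$ be another variable, and fix a value $y$ of $Y$. Draw $v$ from the observational law of $\mu$. Give every variable other than $Y$ the constant mechanism prescribed by $v$.

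If $X$ is discrete, let $r_Y(x)$ equal $v_Y$ when $x=v_X$, and $y$ otherwise. If all variables are continuous, let

$$r_Y(x)=v_Y+\kappa\|x-v_X\|_2^2\,(y-v_Y).$$

For small $\kappa>0$ this map takes values in the cube and belongs to $\mathcal C$.

For every $y$, the resulting model agrees with $\mu$ on Layer 1. Choose $x$ with $P(X\ne x)>0$. Different values of $y$ give different laws of $Y$ under $do(x)$. So one of these models disagrees with $\mu$ on Layer 2. ■

### 3.2 Exchanging Responses between Two Units

The exchange argument of Bareinboim et al. [2021] can be put as follows.

**Lemma 1 (Exchange).** Let $O,O'$ be disjoint sets of positive $\mu$-measure. Suppose that a measurable rule sends each $(r,r')\in O\times O'$ to types $\bar r,\bar r'\notin O\cup O'$ in $\mathcal C$. Suppose also that these types and $\mu$ are recursive in a common order, and that

$$\{S_z(\bar r),S_z(\bar r')\}=\{S_z(r),S_z(r')\}\quad\text{as multisets, for every }z.\tag{2}$$

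Then Layer 3 does not collapse to Layer 2 at $\mu$.

*Proof.* Draw $r\sim\mu(\cdot\mid O)$ and $r'\sim\mu(\cdot\mid O')$ independently. With $\varepsilon=\min(\mu(O),\mu(O'))$, put

$$\mu'=\mu+\varepsilon\,[\,\mathrm{law}(\bar r)+\mathrm{law}(\bar r')-\mathrm{law}(r)-\mathrm{law}(r')\,].$$

This is a model. It satisfies $\mu'\sim_2\mu$ by (2), and $\mu'(O)<\mu(O)$. ■

**Proposition 1.** Theorem 1(b) holds if some variable is discrete. It also holds if all variables are continuous, $\mathcal C=\mathrm{Lip}_\omega$, and $d_n=1$.

*Proof.* Suppose some variable is discrete, and let $X$ be the first one. Its predecessors have connected ranges, so $r_X$ is a constant. We may therefore move $X$ to the front of the order.

Take values $x_0\ne x_1$ of $X$, another variable $Y$, and disjoint nonempty open sets $A,A'$ of values of $Y$. Fix two arguments $u_0,u_1$ of $r_Y$ whose $X$-components are $x_0,x_1$. Let

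$$O=\{r\in\mathcal R(\mathcal C): r_X=x_0,\ r_Y(u_0)\in A,\ r_Y(u_1)\in A\},$$

and define $O'$ in the same way using $A'$. These sets are open, nonempty, and disjoint.

Given $r\in O$ and $r'\in O'$, exchange the mechanisms of all variables other than $X$ on the arguments where $X=x_0$. The class is preserved. Under any intervention, the two units have the same value of $X$, so their solutions are either exchanged or unchanged. This gives (2). Each new $r_Y$ takes one value in $A$ and one in $A'$ at $u_0,u_1$, so Lemma 1 applies.

For the second case, let $\min(v)$ be the smallest real coordinate of $v\in D_{<n}$. Put

$$f(v)=\tfrac12+\kappa\left(\min(v)-\tfrac34\right),$$

with $\kappa>0$ small enough that $f$ is a mechanism in $\mathrm{Lip}_\omega$. Consider types in which all coordinates of $r_1,\dots,r_{n-1}$ are everywhere below $1/2$. Among them, let $O$ consist of those with $\|r_n-f\|_\infty<\kappa/8$, and $O'$ of those with $\|r_n-\frac12\|_\infty<\kappa/8$. These sets are open, nonempty, and disjoint.

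For $r\in O$ and $r'\in O'$, we have $r_n<\frac12-\frac\kappa8<r_n'$ wherever $\min(v)\le1/2$. At $v=(1,\dots,1)$, we have $r_n>\frac12+\frac\kappa8>r'_n$. Replace $r_n$ by $\min(r_n,r'_n)$ and $r'_n$ by $\max(r_n,r'_n)$. The modulus is preserved, and the inequalities just stated put both new types outside $O\cup O'$.

If $z$ leaves some $V_i$ with $i<n$ free, the last mechanisms are evaluated only where $\min(v)<1/2$, and nothing changes. If $z$ fixes all of $V_1,\dots,V_{n-1}$, the two solutions are unchanged or exchanged. So (2) holds, and Lemma 1 applies. ■

### 3.3 Maximal Ambiguity for Continuous Mechanisms

It remains to treat $C^0$ with all variables continuous. Here we prove more than non-collapse.

**Theorem 2 (Maximal ambiguity).** Let all variables be continuous, and let $\mu\in\Omega(C^0)$ have full support. Let $z_1,\dots,z_J$ be interventions that set $V_1$ to distinct values $x_1,\dots,x_J$, none of which is an atom of the observational law of $V_1$. They may set other variables as well.

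For every coupling $\pi$ of the laws of $S_{z_1},\dots,S_{z_J}$ and every $\varepsilon>0$, there is $\mu'\in\Omega(C^0)$ such that

1. $\mu'\sim_2\mu$, and
2. the law of $(S_{z_1},\dots,S_{z_J})$ under $\mu'$ is within $\varepsilon$ of $\pi$ in total variation. ■

The idea is to let a unit change its response type continuously as $x$ varies, while the distribution of types in the population stays fixed. The difficulty is that this distribution may be purely atomic or otherwise singular. The next lemma handles every such case. It is in the spirit of the diffusion of Feller and McKean [1956], which has continuous paths but spends almost all its time in a countable set.

**Lemma 2 (Continuous motion with a fixed law).** Let $K$ be a closed convex subset of a separable Banach space, and let $m$ be a probability measure with full support in $K$. Let $A_1,\dots,A_J$ each have law $m$, with any joint law. For every $\eta>0$ there is a process $(Z_t)_{0\le t\le J}$ with continuous paths in $K$ such that

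- $Z_t$ has law $m$ for every $t$, and
- the laws of $(Z_1,\dots,Z_J)$ and $(A_1,\dots,A_J)$ are within $\eta$ in total variation.

*Proof.* The *occupation measure* of a random path $\gamma:[0,1]\to K$ is the measure $B\mapsto\mathbb E\int_0^1 1_B(\gamma(s))\,ds$.

*Step 1: an absolutely continuous occupation measure.* Fix $o\in K$. Let $Y=(Y_1,Y_2,\dots)$ be independent draws from $m$. Almost surely they are dense in $K$.

For $a\in K$, define $q$ on the dyadic rationals, starting from $q(0)=o$ and $q(1)=a$. At an odd multiple $t$ of $2^{-\ell}$, with $\ell\ge1$, let $q(t)$ be the first $Y_i$ within $2^{-\ell}$ of the midpoint of $q(t-2^{-\ell})$ and $q(t+2^{-\ell})$. The piecewise linear interpolants at levels $\ell-1$ and $\ell$ lie in $K$ and differ by at most $2^{-\ell}$. Thus $q$ extends to a continuous path in $K$, measurable in $(a,Y)$.

Let $\gamma=q\circ c$, where $c$ is the Cantor function. For almost every $s$, the number $c(s)$ is a dyadic rational in $(0,1)$, so $\gamma(s)$ is one of the $Y_i$. Now take $a\sim m$ independent of $Y$. A fixed $m$-null set almost surely contains no $Y_i$. Hence the occupation measure of $\gamma$ equals $g\,m$ for some Borel function $g:K\to[0,\infty)$.

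*Step 2: a bounded density.* Put

$$\tau(s)=\int_0^s\frac{du}{1+g(\gamma(u))}.$$

This function is continuous and strictly increasing, and $\tau(1)\le1$. Let $\tilde\gamma=\gamma\circ\tau^{-1}$ on $[0,\tau(1)]$, and let $\tilde\gamma=a$ on $[\tau(1),1]$. The first part contributes $\frac{g}{1+g}\,m$ to the occupation measure of $\tilde\gamma$. The second contributes at most $m$, since $a\sim m$. So the occupation measure of $\tilde\gamma$ is at most $2m$.

*Step 3: the exact law.* For $h\in L^\infty(m)$, let $Th$ be the density with respect to $m$ of

$$B\mapsto\mathbb E\Big[h(a)\int_0^1 1_B(\tilde\gamma(s))\,ds\Big].$$

By Step 2, $T$ is a linear operator on $L^\infty(m)$ of norm at most $2$. Also $\int Th\,dm=\int h\,dm$.

For $0<\delta<1/6$, the map $h\mapsto1+\delta(h-Th)$ is a contraction. Its fixed point satisfies

$$(1-\delta)h+\delta\,Th=1,\qquad \int h\,dm=1,\qquad\|h-1\|_\infty\le\frac{3\delta}{1-3\delta}\le6\delta.\tag{3}$$

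Thus $h\,m$ is a probability measure within $3\delta$ of $m$ in total variation.

Let $\Lambda_a$ be the loop on $[0,1]$ that runs through $\tilde\gamma$ in time $\delta/2$, rests at $a$ for time $1-\delta$, and returns along $\tilde\gamma$ in time $\delta/2$. If $a\sim h\,m$ is independent of $Y$, then (3) says that the occupation measure of $\Lambda_a$ is exactly $m$.

*Step 4: a random shift.* By maximal coupling, choose $a_0,\dots,a_J$, each with law $h\,m$, such that $P(a_j\ne A_j)\le3\delta$ for $j\ge1$. Take $Y$ independent of these variables. Concatenate $\Lambda_{a_0},\dots,\Lambda_{a_J}$ into a continuous path $\Gamma$ on $[0,J+1]$. The loops all have the same law, so the law of $\Gamma(s)$ has period $1$ in $s$.

Let $U$ be uniform on $[0,1]$ and independent of everything else, and put $Z_t=\Gamma(t+U)$. The law of $Z_t$ is the average of the laws of $\Gamma(s)$ over one period, which is $m$. When $\delta/2\le U\le1-\delta/2$, we have $Z_j=a_j$ for all $j$. Hence $(Z_1,\dots,Z_J)=(A_1,\dots,A_J)$ except with probability at most $(3J+1)\delta$. Take $\delta$ small. ■

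*Proof of Theorem 2.* Write a type as $(\xi,\rho)$. Here $\xi=r_1\in D_1$, and $\rho=(r_2,\dots,r_n)$ lies in the closed convex set

$$K=\prod_{i\ge2}C(D_{<i},D_i).$$

Let $\rho[x]$ denote these mechanisms with their first argument fixed at $x$. If $z$ sets $V_1=x$, then $S_z$ depends only on $\rho[x]$. If $z$ leaves $V_1$ free, then $S_z$ depends only on $(\xi,\rho[\xi])$.

Fix $0<\eta<1$. Choose disjoint closed balls around the $x_j$ whose union $B$ satisfies $\mu(\xi\in B)\le\eta$. Choose a continuous $\varphi:D_1\to[0,J]$ that vanishes off $B$ and has $\varphi(x_j)=j$. Let $m_0$ be the law of $\rho$, and let $m$ be its law given $\xi\notin B$. These laws are within $\eta$ in total variation. Since $D_1\setminus B$ is open and nonempty, $m$ has full support in $K$.

Draw a $J$-tuple from $\pi$. Then draw $\rho_j$ from the conditional law of $\rho$ given that $S_{z_j}$ equals the $j$th entry. Each $\rho_j$ has law $m_0$, and $(S_{z_j}(\rho_j))_j$ has law $\pi$. Choose $A_j\sim m$ with $P(A_j\ne\rho_j)\le\eta$, and let $Z$ be the process given by Lemma 2.

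Using the conditional law of $\xi$ given $\rho$ under $\mu(\cdot\mid\xi\notin B)$, adjoin a variable $\xi'$ so that $(\xi',Z_0)$ has law $\mu(\cdot\mid\xi\notin B)$. Define new mechanisms by

$$\rho'[x]=Z_{\varphi(x)}[x].$$

They are jointly continuous in all arguments, because $t\mapsto Z_t$ is continuous in the uniform norm. Put

$$\mu'=\mu|_{\{\xi\in B\}}+\mu(\xi\notin B)\,\mathrm{law}(\xi',\rho').$$

For each $x$, the variable $Z_{\varphi(x)}$ has law $m$. So every intervention that sets $V_1$ has the same law under $\mu'$ as under $\mu$. Since $\xi'\notin B$, we have $(\xi',\rho'[\xi'])=(\xi',Z_0[\xi'])$. So every intervention that leaves $V_1$ free also keeps its law. Thus $\mu'\sim_2\mu$.

Finally, $\rho'[x_j]=Z_j[x_j]$. The law of $(S_{z_j})_j$ under $\mu'$ is therefore within $(J+2)\eta$ of $\pi$. Take $\eta$ small. ■

*Proof of Theorem 1(b).* By Proposition 1, only the setting of Theorem 2 remains. Choose two values $x_1\ne x_2$ that are not atoms of $V_1$. By full support, neither $S_{x_1}$ nor $S_{x_2}$ is almost surely constant, so their laws have two distinct couplings. Approximating these couplings closely enough gives two distinct models that agree with $\mu$ on Layer 2. ■

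**Example 2.** In the setting of Theorem 2, let $A$ be a Borel set of values of a later variable $Y$, and put $p_j=P(Y_{x_j}\in A)$. The models in $\Omega(C^0)$ that agree with $\mu$ on Layer 2 form a convex set. Hence the probability of necessity and sufficiency, $P(Y_{x_1}\in A,\,Y_{x_2}\notin A)$, takes every value strictly between the Fréchet bounds $\max(0,p_1-p_2)$ and $\min(p_1,1-p_2)$. This holds however close the two doses are. Continuity, together with all other experiments, does not tighten the bounds. ■

## 4 Collapse of the Layers—A Geometric Perspective

The mechanisms built above can oscillate very quickly. We now show that this is unavoidable. Throughout this section all variables are continuous. We write $d=d_n$ and $D_{<n}=[0,1]^p$.

### 4.1 Finitely Many Units in General Position

**Definition 5 (Separated family).** Let $r^1,\dots,r^N\in\mathcal R(\mathcal C)$ have polynomial mechanisms, and put $v^a=S_\varnothing(r^a)$. The family is *separated* if, for all $a\ne b$,

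(i) $0$ is a regular value of $r^a_n-r^b_n:\mathbb R^p\to\mathbb R^d$, and

(ii) $r^a_n(v^a_{<n})\ne r^b_n(v^a_{<n})$. ■

Condition (ii) implies that the $v^a$ are distinct.

**Lemma 3.** The models carried by separated families are dense in $\Omega(\mathcal C)$.

*Proof.* Finitely supported measures are dense, so it suffices to approximate a finite tuple of types by a separated one.

Replace each mechanism $f$ by a Bernstein polynomial $\mathbb E f(\hat v)$. Here $\hat v_j$ is the fraction of $M$ independent uniform variables lying below $v_j$, with independent samples for different coordinates $j$. These polynomials take values in the cube. As $M\to\infty$ they converge uniformly, and they converge in $C^k$ when $f\in C^k$. Using the same samples at $v$ and $v'$ gives $\mathbb E\|\hat v-\hat v'\|_1=\|v-v'\|_1$. By Jensen's inequality, the modulus $\omega$ is therefore preserved.

Next shrink each $r_n^a$ slightly toward the center of $D_n$, and add a small constant vector $c_a$. This preserves the class and does not alter $v^a_{<n}$. Almost every choice of $(c_1,\dots,c_N)$ satisfies (ii), and almost every choice satisfies (i) by Sard's theorem. ■

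**Lemma 4.** Let $r^1,\dots,r^N$ be separated. Let $r$ be a response type, in any order, such that

$$S_z(r)\in\{S_z(r^1),\dots,S_z(r^N)\}\quad\text{for every }z.\tag{4}$$

If $d\ge2$, or if $r_n$ is $C^1$, then $r=r^b$ for some $b$.

The use of transversal crossings in the $C^1$ case is familiar from the identification of mixtures of regressions [Huang et al. 2013].

*Proof.* Intervening on all variables except $V_i$ gives $r_i(v_{-i})\in\{r^a_i(v_{<i}):a\le N\}$. For fixed $v_{<i}$ this set is finite, while the remaining arguments range over a connected set. So $r_i$ depends only on $v_{<i}$.

*The last mechanism.* The closed sets $F_a=\{v:r_n(v)=r^a_n(v)\}$ cover $[0,1]^p$.

Suppose $d\ge2$. By (i), each set $\{r_n^a=r_n^b\}$ with $a\ne b$ is empty or a closed submanifold of codimension $d$. Removing these sets from the open cube leaves a dense connected set. On that set the $F_a$ are disjoint, so one $F_b$ contains all of it. By continuity, $r_n=r_n^b$.

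Suppose instead that $r_n$ is $C^1$. The interiors of the $F_a$ have dense union. On the interior of $F_a$, the maps $r_n$ and $r^a_n$ have the same value and derivative. Thus the closed sets on which $r_n$ and $r_n^a$ agree in both value and derivative cover the cube. They are disjoint by (i). Connectedness again gives $r_n=r_n^b$ for some $b$.

*The other mechanisms.* Fix $i<n$, and let $z$ range over the interventions on all variables except $V_i$ and $V_n$. When $n=2$, this is just the empty intervention. Let $u^a(z)$ consist of the first $n-1$ components of $S_z(r^a)$. For $a\ne b$, consider the polynomial map

$$z\mapsto(r_n^a-r_n^b)(u^a(z)).$$

By (ii), it is nonzero when $z$ is the restriction of $v^a$. So all these maps are simultaneously nonzero on a dense set of $z$.

For such $z$, the equality $S_z(r)=S_z(r^a)$ with $a\ne b$ would contradict $r_n=r_n^b$. By (4), $S_z(r)=S_z(r^b)$. Hence $r_i=r_i^b$ on a dense set, and therefore everywhere. ■

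### 4.2 From Finitely Many Units to Typical Models

**Definition 6 (Rigidity).** Let $E$ be a Borel set of response types. A model $\mu$ is *$E$-rigid* if $\nu\le\mu$ for every measure $\nu$ on $E$ of mass at most one that satisfies

$$\nu\circ S_z^{-1}\le\mu\circ S_z^{-1}\quad\text{for every }z.\tag{5}$$

■

**Lemma 5.** Suppose that $d\ge2$, or that every type in $E$ has a $C^1$ last mechanism. Then every model carried by a separated family is $E$-rigid.

*Proof.* By (5), $\nu$-almost every $r$ satisfies the inclusion in (4) for all interventions with rational values. By continuity it does so for all interventions. Lemma 4 shows that $\nu$ is carried by the family. Since the $v^a$ are distinct, (5) at $z=\varnothing$ gives $\nu(\{r^a\})\le\mu(\{r^a\})$. ■

For $d\ge2$, take $E$ to be all response types. Lemmas 3 and 5 then show that the collapse set is dense in $\Omega(C^0)$, although it is meager by Theorem 1(b). Compactness changes the picture.

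**Lemma 6.** If $E$ is compact in the uniform topology, the $E$-rigid models form a $G_\delta$ subset of $\Omega(\mathcal C)$.

*Proof.* The measures on $E$ of mass at most one form a compact metrizable space $\mathcal N$. In $\Omega(\mathcal C)\times\mathcal N$, condition (5) and the condition $\nu\le\mu$ are both closed, since each can be tested on nonnegative bounded continuous functions. The pairs that satisfy the first and violate the second therefore form an $F_\sigma$ set. Projection along a compact factor maps closed sets to closed sets. So the models that are not $E$-rigid form an $F_\sigma$ set. ■

**Theorem 3 (Generic collapse).** Let $E$ be the union of an increasing sequence of sets $E_\ell$ of response types, each compact in the uniform topology. If $d=1$, assume that every type in $E$ has a $C^1$ last mechanism. There is a dense $G_\delta$ set $\mathcal G\subseteq\Omega(\mathcal C)$ with the following properties.

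1. If $\mu\in\mathcal G$, and $\mu'\sim_2\mu$ is carried by $E$, then $\mu'=\mu$.
2. For each $\alpha>0$, the bases $H$ with $\mathrm{Dir}(\alpha,H)(\mathcal G)=1$ form a comeager set.

*Proof.* Let $\mathcal G$ consist of the models that are $E_\ell$-rigid for every $\ell$. By Lemmas 3, 5, and 6, it is a dense $G_\delta$ that contains every model carried by a separated family.

For the first claim, each restriction $\mu'|_{E_\ell}$ satisfies (5), so it is at most $\mu$. Letting $\ell\to\infty$ gives $\mu'\le\mu$. Both have mass one, so they are equal.

For the second claim, note that $H\mapsto\mathrm{Dir}(\alpha,H)$ is weakly continuous. Indeed, if $H_j\to H$, Skorokhod's representation theorem lets us use the same weights in (1), with atoms that converge almost surely.

Write $\mathcal G=\bigcap_jO_j$ with each $O_j$ open. By the portmanteau theorem, each set

$$\{H:\mathrm{Dir}(\alpha,H)(O_j)>1-1/\ell\}$$

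is open. It contains every $H$ carried by a separated family, because the random model (1) is then carried by that same family. So it is also dense. Intersect over $j$ and $\ell$. ■

*Proof of Theorem 1(c).* If $\mathcal C=\mathrm{Lip}_\omega$, then $d\ge2$. Take $E$ to be all types in $\mathrm{Lip}_\omega$, in any order. This set is compact by the Arzelà–Ascoli theorem.

If $\mathcal C=C^k$, let $E_\ell$ consist of the types, in any order, whose mechanisms are $C^1$ with derivatives that are bounded by $\ell$ and $\ell$-Lipschitz. These sets are compact by the same theorem, and their union contains all $C^2$ types.

Apply Theorem 3, and intersect the resulting set of bases with the comeager set of measures of full support. ■

When $d\ge2$, we may enlarge $E$ to include all Hölder mechanisms, with exponents and constants that vary from unit to unit. Hence the alternative models in Theorem 2 cannot be supplied by any construction that also works for Lipschitz models and preserves Hölder continuity.

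### 4.3 Explicit Priors under Which the Hierarchy Collapses

Theorem 3 obtains its bases by a category argument. For vector outcomes they can be written down. Let $d\ge2$ and $\omega(t)=Lt$. Start from any fully supported law on $\mathcal R(\mathrm{Lip}_\omega)$, and replace $r_n$ by

$$(1-s)\,r_n+s\,c.$$

Here $s$ and $c$ are uniform on $[0,1]$ and $D_n$, independent of each other and of $r$. The resulting law $H$ again has full support.

**Theorem 4.** For every such $H$ and every $\alpha>0$, $\mathrm{Dir}(\alpha,H)$-almost every model is determined by its Layer 2 among all models with Hölder mechanisms.

*Proof.* We first record three almost sure properties of the random model (1).

First, the tail mass $t_N=\sum_{a>N}w_a$ has expectation $(\alpha/(1+\alpha))^N$. So it almost surely decays exponentially.

Second, let $I$ be a segment in $D_{<n}$ from the origin to a nonzero rational point, and put

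$$\sigma_N=\min_{a<b\le N}\ \min_{v\in I}\|r_n^a(v)-r_n^b(v)\|.$$

For one pair $a<b$, condition on everything except $c^a$. A gap of at most $\varepsilon<1$ confines $s^ac^a$ to the $\varepsilon$-neighborhood of a curve of bounded length. Since $d\ge2$, that neighborhood has volume $O(\varepsilon)$. If $s^a\ge\varepsilon^{1/(2d)}$, the density of $s^ac^a$ is at most $\varepsilon^{-1/2}$. So the probability of such a gap is $O(\varepsilon^{1/(2d)})$. A union bound and the Borel–Cantelli lemma give $\sigma_N\ge N^{-8d}$ for all large $N$. This holds almost surely for each of the countably many segments.

Third, for all $a\ne b$ and all rational interventions $z$, the maps $r_n^a$ and $r_n^b$ almost surely differ at the first $n-1$ components of $S_z(r^a)$. The reason is that these components do not depend on $c^a$. In particular, the values $r_n^a(0)$ are distinct.

Fix a model $\mu$ with these properties and with dense atoms. Let $\mu'\sim_2\mu$ have Hölder mechanisms.

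For a segment $I$ as above, let $\lambda_N(r)$ be the fraction of $I$ on which $r_n$ differs from all of $r_n^1,\dots,r_n^N$. By Fubini's theorem, $\int\lambda_N\,d\mu'\le t_N$. Markov's inequality and Borel–Cantelli then show that $\lambda_N(r)$ decays exponentially for $\mu'$-almost every $r$.

For such $r$ and large $N$, every point of $I$ is within $O(\lambda_N(r))$ of a point where $r_n$ agrees with one of the first $N$ maps. By Hölder continuity, at every point of $I$ the map $r_n$ is within some $e_N$ of one of these maps, where $e_N$ decays exponentially. Eventually $2e_N<\sigma_N$, so by connectedness a single index $b_N$ works on all of $I$. Eventually also $e_N+e_{N+1}<\sigma_{N+1}$, which forces $b_N=b_{N+1}$.

Thus $r_n=r_n^b$ on $I$ for some $b$. The value at the origin determines $b$, so the index is the same for all segments. Their union is dense, so $r_n=r_n^b$ everywhere. The intervention that sets $V_1,\dots,V_{n-1}$ to zero shows that the index $b$ has $\mu'$-probability $w_b$.

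Since the atoms are dense, some $r_n^b$ depends on every other variable. So $V_n$ is last in the order of $\mu'$. Now let $z$ be a rational intervention on all variables except $V_i$ and $V_n$. For $\mu'$-almost every $r$, we have $S_z(r)=S_z(r^a)$ for some $a$. The third property forces $a=b$. Hence $r_i=r_i^b$ at rational arguments, and therefore everywhere. It follows that $\mu'=\sum_bw_b\delta_{r^b}=\mu$. ■

Even in these settings, the collapse set has empty interior.

**Example 3.** Fix constant mechanisms for $V_1,\dots,V_{n-1}$, and let $y_0$ be the center of $D_n$. Let $\phi,\psi:D_{<n}\to\mathbb R^d$ be small nonzero smooth maps with disjoint supports. The equal mixture of the last mechanisms $y_0\pm(\phi+\psi)$ agrees on Layer 2 with the equal mixture of $y_0\pm(\phi-\psi)$. Mixing an arbitrarily small amount of the first into any model therefore produces a model at which the hierarchy does not collapse. ■

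## 5 Conclusions

The CHT does not need finite ranges. With continuous mechanisms it holds at every model of full support. For continuous variables, experiments do not improve on the Fréchet bounds across interventions on the first variable away from its atoms.

Over continuous ranges, however, the theorem depends on the regularity of the mechanisms. A fixed modulus of continuity reverses it when the last variable is a vector, and two derivatives reverse it in every dimension. These are statements about exact distributions, and Example 3 shows that collapse is unstable under small changes of the model.

Two cases lie outside the classification. One is the borderline class $C^1$ with a scalar last variable. The other is models with discontinuous mechanisms, such as a discrete outcome that thresholds a continuous cause.
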